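\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{problem}{Problem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bphiI}{\boldsymbol{\phi}^{(i)}}
\newcommand{\bvphi}{\boldsymbol{\varphi}^{(i)}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\vts}{\boldsymbol{\vartheta}^{*(i)}}
\newcommand{\hvt}{\hat{\boldsymbol{\vartheta}}^{(i)}}
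\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\pmax}{\phi_{\max}}
\newcommand{\vmax}{\varphi_{\max}}

\title{On Learning Continuous Pairwise Markov Random Fields\\
by Interaction Screening Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Shah, Shah and Wornell \cite{SSW} that the graph
and the parameters of a sparse continuous pairwise Markov Random Field (MRF)
on $p$ variables can be learned from $O(\log p)$ samples in nearly quadratic
time. We give a short proof under the same condition and within the same
explicit sample size. The original argument estimates the edge parameters by
interaction screening, and the node parameters by a separate procedure
involving Lasso and Markov chain Monte Carlo. We show, through one orthogonal
decomposition, that interaction screening already recovers the node
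parameters. This eliminates the separate procedure, its analysis, and one of
the two terms in the sample size.
\end{abstract}

\section{Introduction}

\subsection{Background}
A Markov random field describes the conditional independences among $p$
random variables by a graph. When the variables are discrete and the degree
is at most $d$, the graph can be learned efficiently from a number of samples
logarithmic in $p$ \cite{Bresler,VMLC,KM,WSD,VML}. One method is the
Generalized Regularized Interaction Screening Estimator (GRISE) of Vuffray
et al.\ (2020) \cite{VML}, which minimizes an exponential loss at each node.

Shah et al.\ (2021) \cite{SSW} carried this method over to bounded continuous
variables. Their main result is a finite sample guarantee in two parts:
recovery of the graph \cite[Theorem 4.3]{SSW}, and recovery of every
parameter to accuracy $\alpha$ \cite[Theorem 4.4]{SSW}. Their finite sample
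analysis of GRISE controls only the edge parameters. For the node parameters
they add a three-step procedure. It estimates a conditional mean by binning
and Lasso, converts this mean into a canonical parameter by gradient descent
with Monte Carlo gradients, and subtracts the contribution of the edges. The
resulting proof occupies fourteen appendices, and we know of no other proof
of the full guarantee.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{table:comparison}
\smallskip
\begin{tabular}{|p{2.6cm}|p{6.1cm}|p{5.2cm}|}
\hline
Step & Shah et al.\ (2021) \cite{SSW} & This work\\
\hline\hline
Sampling error & Concentration of the gradient and of a correlation matrix &
Concentration of monomials\\
\hline
Edge parameters & Conditional variance on a weighted independent set &
Conditional variance in one variable\\
\hline
Node parameters & Lipschitz bounds, binning, robust Lasso, conjugate duality,
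conductance and mixing time, inexact gradient descent &
The same variance bound, after an orthogonal decomposition\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
Our contribution has two parts.

\medskip\noindent
{\bf A Short Proof.} We derive both guarantees from two lemmas. The first
bounds the sampling error of the loss. The second is a lower bound on the
population loss that involves node and edge parameters together. The only
outside results used are Hoeffding's inequality, the Gaussian maximum entropy
bound and, for the running time, the convergence rate of the Frank--Wolfe
method. Table \ref{table:comparison} compares the two proofs.

\medskip\noindent
{\bf A Simpler Estimator.} Our hypotheses, accuracy, confidence, sample size
and $\bar O(p^2)$ running time match or improve on those of \cite{SSW} (see
Section \ref{subsec:comparison}). The estimator differs in one respect: the
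node parameters are read off the GRISE solution, and the three-step procedure
is never run. Some change here is necessary. Appendix \ref{app:discussion}
shows that the three-step procedure, as tuned in \cite{SSW}, can fail at the
stated sample size when $p$ is large.

\subsection{Other related work}
We review the closest work and record where our tools come from.

\medskip\noindent
{\bf Discrete MRFs.} Interaction screening and inequality
\eqref{eq:functional} below are due to Vuffray et al.\ (2016) \cite{VMLC}.
Klivans and Meka (2017) \cite{KM} isolate one coupling by conditioning on all
variables but one. Wu et al.\ (2019) \cite{WSD} combine this with a
generalization bound for the logistic loss, and our proof has the same
outline. For Ising models, Jayakumar et al.\ (2026) \cite{JSVLM} expand the
screening gradient into monomials of bounded degree, apply Hoeffding's
inequality to each, and conclude with the curvature of the population loss.
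Lemma \ref{lemma:uniform} is an untruncated variant of their expansion. They
learn the node parameters in a separate stage, after the graph.

\medskip\noindent
{\bf Continuous MRFs.} From \cite{SSW} we take the passage from entropy to
variance, and the reweighted density $u^{(i)}$, which is used there to
interpret GRISE as a likelihood method. Our decomposition under $u^{(i)}$ is
a two-term case of that of Hoeffding (1948) \cite{H48}. Related centerings
appear in \cite{VML} and, for score matching, in Smedira et al.\ (2026)
\cite{SJMVL}, where they isolate the interactions of highest order. We also
keep the component of lower order. Ren et al.\ (2021) \cite{RMVL} study
screening for unbounded variables numerically. Shah et al.\ (2023)
\cite{SSW23} treat general bounded exponential families, with a better rate
in $\alpha$, in terms of the least eigenvalue of a second moment matrix. In
the present setting that eigenvalue can tend to zero with $p$ (see Section
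\ref{subsec:understanding}).

\subsection{Useful notations}
We write $[p]=\{1,\dots,p\}$, and $x_{-i}$ for the vector $\bx$ without its
$i$th coordinate. Norms of matrices and tensors are entrywise, so
$\|M\|_2$ is the Frobenius norm. Signs take values in $\{-,0,+\}$. The symbols
$\E$ and $\Var$ refer to the true distribution, and $\E_n$ is the average
over the samples. As in \cite{SSW}, $\bar O(\cdot)$ suppresses powers of
$\log p$ and factors that do not depend on $p$.

\section{Problem Formulation}
\label{sec:problem}
The model is that of \cite{SSW}, with edge parameters written as matrices.

\medskip\noindent
{\bf Pairwise MRF.} Let $\cX_1,\dots,\cX_p$ be bounded intervals, $p\ge2$.
Let $\bphi=(\phi_1,\dots,\phi_k)$ be known functions with $|\phi_r|\le\pmax$
on these intervals. We observe $n$ independent samples from the density
\begin{equation}
f(\bx)\propto\exp\Big(\sum_i\bphi(x_i)^T\btheta^{*(i)}
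+\sum_{i<j}\bphi(x_i)^T\btheta^{*(ij)}\bphi(x_j)\Big),
\qquad \bx\in\prod_i\cX_i .
\label{eq:density}
\end{equation}
Here $\btheta^{*(i)}\in\Reals^k$ are the node parameters and
$\btheta^{*(ij)}\in\Reals^{k\times k}$ are the edge parameters. We let
$\btheta^{*(ji)}$ be the transpose of $\btheta^{*(ij)}$, and collect all the
parameters in $\btheta^*$.

Given known constants $0<\tmin\le\tmax$, call an array \emph{admissible} if
each of its non-zero entries has absolute value in $[\tmin,\tmax]$. We assume
that $\btheta^*$ is admissible. The graph $G(\btheta^*)$ joins $i$ and $j$
when $\btheta^{*(ij)}\ne0$, and its degrees are at most a known $d\ge1$.

\begin{problem}[Structure Recovery]
Determine $G(\btheta^*)$ from the samples.
\end{problem}
\begin{problem}[Parameter Recovery]
For a prescribed $\alpha>0$, find $\hat\btheta$ with
$\|\hat\btheta-\btheta^*\|_\infty\le\alpha$.
\end{problem}

\noindent
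{\bf Additional Notations.} The centered basis at node $i$ is
\[
\bphiI(x)\coloneqq\bphi(x)-\frac1{|\cX_i|}\int_{\cX_i}\bphi(y)\,dy .
\]
A local parameter vector $\vt=(\btheta^{(i)};\,\btheta^{(ij)}:j\ne i)$ has at
most $k^2p$ coordinates, and $\vts$ denotes the true one. Define the vector
of features $\bvphi(\bx)$ by
\[
\vt^T\bvphi(\bx)=\bphiI(x_i)^T
\Big(\btheta^{(i)}+\sum_{j\ne i}\btheta^{(ij)}\bphi(x_j)\Big).
\]
Let $\vmax$ be any bound on $\|\bvphi(\bx)\|_\infty$ valid for all $i$ and
$\bx$.\footnote{The displayed centering in \cite{SSW} omits the factor
$1/|\cX_i|$. The text and proofs there require mean zero under the uniform
distribution, and \cite{SSW23} restores the factor. One may always take
$\vmax=2\max\{\pmax,\pmax^2\}$. The value $(1+b_u)\max\{\pmax,\pmax^2\}$ of
\cite{SSW}, where $b_u$ bounds the lengths $|\cX_i|$, is valid whenever
$b_u\ge1$ or the two centerings agree.} Set
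\[
\gamma\coloneqq\tmax(k+k^2d),\qquad B\coloneqq\gamma\vmax,\qquad
\cK\coloneqq\{\vt:\|\vt\|_1\le\gamma\},
\]
and let $\Lambda$ be the set of admissible $\vt$. Then
$\vts\in\Lambda\cap\cK$, and $|\vt^T\bvphi(\bx)|\le B$ for every $\vt\in\cK$.

\section{Algorithm}
\label{sec:algorithm}

{\bf Learning Edge and Node Parameters.} The screening objective at node $i$
and its population version are
\[
\cS_n^{(i)}(\vt)\coloneqq\E_n\exp\big(-\vt^T\bvphi(\bx)\big),\qquad
\cS^{(i)}(\vt)\coloneqq\E\exp\big(-\vt^T\bvphi(\bx)\big).
\]
As in \cite{SSW}, an \emph{$\epsilon$-optimal solution of GRISE} is a vector
$\hvt\in\Lambda\cap\cK$ with
\begin{equation}
\cS_n^{(i)}(\hvt)\le\min_{\vt\in\Lambda\cap\cK}\cS_n^{(i)}(\vt)+\epsilon .
\label{eq:grise}
\end{equation}
The estimate $\hat\btheta$ takes both $\hat\btheta^{(i)}$ and
$\hat\btheta^{(ij)}$, $j>i$, from $\hvt$. The graph $\hat G$ joins $i<j$ when
some entry of $\hat\btheta^{(ij)}$ exceeds $\tmin/3$ in absolute value.

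\medskip\noindent
{\bf Solving GRISE.} The set $\Lambda$ is not convex, but it is a union of
boxes, one for each pattern of signs. This suggests two passes at each node.
\begin{enumerate}
\item Minimize $\cS_n^{(i)}$ over $\cK$ to accuracy $\epsilon$. Record the
signs of the edge coordinates, treating those of absolute value below
$\tmin/2$ as zero.
\item For each of the $3^k$ boxes of $\Lambda$ with these edge signs,
minimize $\cS_n^{(i)}$ over the box to accuracy $\epsilon$. Return the best
point found.
\end{enumerate}
Each minimization uses $T=\lceil8B^2e^B/\epsilon\rceil$ steps of the
Frank--Wolfe method. In counting computations, we give unit cost to
arithmetic and to evaluations of $\exp$ and of the features.

\section{Analysis and Main results}

\subsection{Finite Sample Guarantees}
The following hypothesis is Condition 4.1 of \cite{SSW}. In it,
$h(\cdot\mid x_{-j})$ is the differential entropy given $x_{-j}$.

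\begin{condition}
\label{condition}
There is $\kappa>0$ such that, for all $i\ne j$ and every difference $M$ of
two admissible $k\times k$ matrices,
\[
\E\exp\Big\{2h\Big(\bphiI(x_i)^TM\bphi(x_j)\,\Big|\,x_{-j}\Big)\Big\}
\ge\kappa\|M\|_2^2 .
\]
\end{condition}

The sample size is expressed through
\begin{equation}
\rho\coloneqq\frac{\kappa e^{-B}}{4\pi e(1+B)},\qquad
c(\beta)\coloneqq\Big(\frac{2Be^B}{\rho\beta^2}\Big)^2
=\frac{2^6\pi^2e^2B^2(1+B)^2e^{4B}}{\kappa^2\beta^4}.
\label{eq:constants}
\end{equation}
We begin with the graph. Appendix \ref{app:structure} contains the proof.

\begin{theorem}
\label{theorem:structure}
Assume Condition \ref{condition}. Let $\delta\in(0,1)$ and
$0<\beta\le\tmin/3$, and suppose that
\begin{equation}
0<\epsilon\le\frac{\rho\beta^2}{8},\qquad
n\ge c(\beta)\log\frac{2pk}{\sqrt\delta}.
\label{eq:n}
\end{equation}
With probability at least $1-\delta$, every choice of $\epsilon$-optimal
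solutions of GRISE gives $\hat G=G(\btheta^*)$, and the two passes of Section
\ref{sec:algorithm} find such solutions. They take $O(3^kk^2Tnp^2)$
computations, which is $\bar O(p^2)$ for the least $n$ allowed by
\eqref{eq:n}.
\end{theorem}

The same solutions recover all the parameters. Appendix \ref{app:parameter}
contains the proof.

\begin{theorem}
\label{theorem:parameter}
Assume Condition \ref{condition}. Let $\alpha>0$ and $\delta\in(0,1)$, and
suppose that \eqref{eq:n} holds with
\begin{equation}
\beta=\min\Big\{\frac{\tmin}{3},\ \alpha,\
\frac{\alpha}{2^{5/4}dk\pmax}\Big\}.
\label{eq:beta}
\end{equation}
With probability at least $1-\delta$, the conclusions of Theorem
\ref{theorem:structure} hold, and every choice of $\epsilon$-optimal
solutions of GRISE gives
\[
\|\hat\btheta-\btheta^*\|_\infty\le\alpha .
\]
\end{theorem}

\subsection{Connections to the original statements}
\label{subsec:comparison}
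The constant in \cite{SSW} is $c_1(\beta)=\frac14(d+1)^2c(\beta)$, which is
at least $c(\beta)$. The tolerance chosen in the proof there is
$\epsilon\le\rho\beta^2/(4(d+1))$, which satisfies \eqref{eq:n}. Thus Theorem
\ref{theorem:structure} with $\beta=\tmin/3$ contains
\cite[Theorem 4.3]{SSW}.

For $\alpha\in(0,1)$, \cite[Theorem 4.4]{SSW} asserts accuracy $\alpha$ with
probability at least $1-\alpha^4$ when
\begin{equation}
n\ge\max\Big\{c_1(\beta)\log\frac{2^{5/2}pk}{\alpha^2},\
c_2(2^{-1/4}\alpha)\Big\}.
\label{eq:original}
\end{equation}
Here $\beta$ is as in \eqref{eq:beta}, and $c_2(\alpha)$ is of order
$\alpha^{-8d-16}$ and does not depend on $p$. Theorem \ref{theorem:parameter}
with $\delta=\alpha^4$ reaches this guarantee from the first term alone. We
need neither the bound on the derivative of $\bphi$ nor the bound on the
Fisher information that enter $c_2$.

\subsection{Understanding GRISE: the node parameters}
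\label{subsec:understanding}
The population loss can be almost flat in a direction that moves a node
parameter. Take independent uniform variables on $[0,1]$ and $\phi(x)=x$.
Raise every edge parameter at node $i$ by $1/(p-1)$, and lower the node
parameter by $1/2$. The exponent changes by
\[
\Big(x_i-\frac12\Big)\cdot\frac1{p-1}\sum_{j\ne i}\Big(x_j-\frac12\Big),
\]
whose mean square is $O(1/p)$. So the loss cannot control the node error by
itself. It does control the node error plus the mean effect of the edge
errors, which is the vector $\bv$ in \eqref{eq:v}. Once the graph is correct,
at most $d$ edges contribute to $\bv$, and the node error can be separated
from them.

\section{Conclusion}
Interaction screening alone recovers the graph and all the parameters of a
continuous pairwise MRF within the sample size of \cite{SSW}. The proof rests
on the independence of $x_i$ and $x_{-i}$ under the screening weights. That
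independence persists for interactions of higher order, and it would be
interesting to see whether the same decomposition recovers the lower-order
parameters of such models.

\appendix

\section{Supporting lemmas for Theorems \ref{theorem:structure} and
\ref{theorem:parameter}}
\label{app:lemmas}
This appendix states the two lemmas and combines them. They are proved in
Appendices \ref{app:uniform} and \ref{app:growth}. We take $\tmin<\tmax$; the
boundary case $\tmin=\tmax$ is treated in Appendix \ref{app:boundary}.

Given a node $i$ and $\vt\in\cK$, write $\Delta=\vt-\vts$, with node block
$\Delta^{(i)}$ and edge blocks $\Delta^{(ij)}$.

\subsection{Bound on the sampling error}
\begin{lemma}
\label{lemma:uniform}
Let $L=\log(2pk/\sqrt\delta)$ and $D^{(i)}=\cS_n^{(i)}-\cS^{(i)}$. With
probability at least $1-\delta$, for all $i\in[p]$ and all $\vt\in\cK$,
\[
\big|D^{(i)}(\vt)-D^{(i)}(\vts)\big|
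\le2Be^B\sqrt{L/n}\,\sqrt{2\|\Delta\|_1/\gamma}.
\]
\end{lemma}

\subsection{Bound on the population loss}
Let $u^{(i)}$ be the probability density proportional to
$f(\bx)\exp\big(-(\vts)^T\bvphi(\bx)\big)$, and let $\bmu_j$ be the mean of
$\bphi(x_j)$ under $u^{(i)}$. Define
\begin{equation}
\bv\coloneqq\Delta^{(i)}+\sum_{j\ne i}\Delta^{(ij)}\bmu_j,\qquad
R\coloneqq\Big(\frac{\|\bv\|_2^2}{\pmax^2}
+\max_{j\ne i}\|\Delta^{(ij)}\|_2^2\Big)^{1/2}.
\label{eq:v}
\end{equation}

\begin{lemma}
\label{lemma:growth}
Under Condition \ref{condition},
$\cS^{(i)}(\vt)-\cS^{(i)}(\vts)\ge\rho R^2$ for all $i\in[p]$ and all
$\vt\in\cK$.
\end{lemma}

\subsection{Combining the bounds}
Call $\vt\in\cK$ a \emph{near-minimizer} if
$\cS_n^{(i)}(\vt)\le\cS_n^{(i)}(\vts)+\epsilon$. Since
$\vts\in\Lambda\cap\cK$, every $\epsilon$-optimal solution of GRISE is a
near-minimizer, and so is every $\epsilon$-optimal point of $\cK$.

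By \eqref{eq:constants} and \eqref{eq:n}, we have
$2Be^B\sqrt{L/n}\le\rho\beta^2$ and $\epsilon\le\rho\beta^2/8$. On the event
of Lemma \ref{lemma:uniform}, every near-minimizer therefore satisfies
\begin{equation}
R^2\le\frac{\cS^{(i)}(\vt)-\cS^{(i)}(\vts)}{\rho}
\le\beta^2\Big(\frac18+\sqrt{2\|\Delta\|_1/\gamma}\Big).
\label{eq:basic}
\end{equation}
As $\|\Delta\|_1\le2\gamma$, the right side is at most $\frac{17}8\beta^2$.
Hence
\begin{equation}
R<\tfrac32\beta\le\tmin/2 .
\label{eq:crude}
\end{equation}
The next two appendices work on this event and involve no further
probability.

\section{Proof of Theorem \ref{theorem:structure}}
\label{app:structure}
\begin{proof}
{\bf Recovery.} By \eqref{eq:crude}, each edge coordinate of a near-minimizer
differs from its true value by less than $\tmin/2$. Admissible numbers of
different signs are at least $\tmin$ apart. So every $\epsilon$-optimal
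solution of GRISE has the true edge signs. Its non-zero entries exceed
$\tmin/3$ in absolute value, and thus $\hat G=G(\btheta^*)$.

\medskip\noindent
{\bf Computation.} We use \cite[Theorem 3.8]{Bubeck}: if a convex function is
$H$-smooth in some norm on a compact convex set of diameter $r$ in that norm,
then $T\ge1$ Frank--Wolfe steps minimize it to accuracy $2Hr^2/(T+2)$. On
$\cK$, the entries of the Hessian of $\cS_n^{(i)}$ are bounded by
$\vmax^2e^B$. On any compact convex subset of $\cK$ we may thus take
$H=\vmax^2e^B$ and $r\le2\gamma$ in the $\ell_1$ norm, so our choice of $T$
gives accuracy $\epsilon$.

The first pass therefore yields a near-minimizer, and by \eqref{eq:crude} it
records the true edge signs. Each box of the second pass then lies in $\cK$,
because its points have at most $k+k^2d$ non-zero coordinates. An exact
minimizer in \eqref{eq:grise} also has the true edge signs, so it lies in one
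of these boxes. Hence the second pass returns an $\epsilon$-optimal solution
of GRISE.

A step consists of one gradient and one linear minimization over an $\ell_1$
ball or a box, at cost $O(nk^2p)$. There are $(3^k+1)T$ steps at each of the
$p$ nodes.
\end{proof}

\section{Proof of Theorem \ref{theorem:parameter}}
\label{app:parameter}
\begin{proof}
Fix $i$ and let $\Delta=\hvt-\vts$. Since $\hvt$ has the true edge signs, at
most $d$ of the blocks $\Delta^{(ij)}$ are non-zero.

\medskip\noindent
{\bf Node parameters.} We have
\[
\|\Delta^{(i)}\|_2
\stackrel{(a)}{\le}\|\bv\|_2+d\sqrt k\,\pmax\max_{j\ne i}\|\Delta^{(ij)}\|_2
\stackrel{(b)}{\le}\pmax\sqrt{1+d^2k}\;R
\stackrel{(c)}{\le}\tfrac32\sqrt2\,dk\pmax\beta
\stackrel{(d)}{\le}\alpha,
\]
where $(a)$ uses \eqref{eq:v} and $\|\bmu_j\|_2\le\sqrt k\,\pmax$, $(b)$ is
the Cauchy--Schwarz inequality, $(c)$ uses \eqref{eq:crude}, and $(d)$ uses
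\eqref{eq:beta} and $\frac32\sqrt2<2^{5/4}$.

\medskip\noindent
{\bf Edge parameters.} By \eqref{eq:crude} the edge errors are below
$\frac32\alpha$, and it remains only to remove the factor $\frac32$. Suppose
that $\|\Delta\|_\infty>\alpha$. The largest error is then at an edge
coordinate, so $\beta<\|\Delta\|_\infty\le R$. Put $s=R/\beta>1$. The vector
$\Delta$ has at most $k+k^2d=\gamma/\tmax$ non-zero coordinates, and
$\tmax\ge3\beta$. Hence $\|\Delta\|_1/\gamma\le R/\tmax\le s/3$, and
\eqref{eq:basic} gives
\[
s^2\le\tfrac18+\sqrt{2s/3}\le\big(\tfrac18+\sqrt{2/3}\,\big)s^2<s^2,
\]
a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lemma:uniform}}
\label{app:uniform}
Hoeffding's inequality \cite{H63} states that if $|g|\le b$, then
$|(\E_n-\E)g|>\tau$ with probability at most $2\exp(-n\tau^2/(2b^2))$. We
apply it to every monomial in the features.

\begin{proof}
For $m\ge1$, the tensor $(\bvphi)^{\otimes m}$ has at most $(k^2p)^m$
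entries, each bounded by $\vmax^m$. By a union bound,
\begin{equation}
\big\|(\E_n-\E)(\bvphi)^{\otimes m}\big\|_\infty\le2\vmax^m\sqrt{mL/n}
\qquad\text{for all }i\in[p],\ m\ge1,
\label{eq:monomials}
\end{equation}
except with probability at most
\[
2p\sum_{m\ge1}(k^2p)^me^{-2mL}
=2p\sum_{m\ge1}\Big(\frac{\delta}{4p}\Big)^m\le\delta .
\]
The $\ell_1$ norm of $\vt^{\otimes m}-(\vts)^{\otimes m}$ is at most
$2\gamma^m$. Replacing one factor at a time shows that it is also at most
$m\gamma^{m-1}\|\Delta\|_1$. It is therefore at most the geometric mean
$\gamma^m\sqrt{2m\|\Delta\|_1/\gamma}$ of these two bounds. Expanding the
exponential in its uniformly convergent series and using
\eqref{eq:monomials},
\begin{align*}
\big|D^{(i)}(\vt)-D^{(i)}(\vts)\big|
&=\Big|\sum_{m\ge1}\frac{(-1)^m}{m!}\Big\langle
\vt^{\otimes m}-(\vts)^{\otimes m},\,
(\E_n-\E)(\bvphi)^{\otimes m}\Big\rangle\Big|\\
&\le2\sqrt{L/n}\,\sqrt{2\|\Delta\|_1/\gamma}\,\sum_{m\ge1}\frac{mB^m}{m!}.
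\end{align*}
The last sum equals $Be^B$.
\end{proof}

\section{Proof of Lemma \ref{lemma:growth}}
\label{app:growth}

\subsection{Two inequalities}
Every real random variable $Y$ of finite variance satisfies
$e^{2h(Y)}\le2\pi e\,\Var(Y)$ \cite[Theorem 8.6.5]{CT}. Applying this given
$x_{-j}$, we obtain from Condition \ref{condition} that\footnote{If
$h(\cdot\mid x_{-j})$ is read as already averaged over $x_{-j}$, Jensen's
inequality gives the same conclusion.}
\begin{equation}
\E\,\Var\big(\bphiI(x_i)^TM\bphi(x_j)\,\big|\,x_{-j}\big)
\ge\frac{\kappa}{2\pi e}\|M\|_2^2 .
\label{eq:variance}
\end{equation}
Any $M$ with $\|M\|_\infty\le\tmax-\tmin$ is a difference of admissible
matrices, and both sides are quadratic in $M$. So \eqref{eq:variance} holds
for all $M\in\Reals^{k\times k}$.

Next, for every real $z$,
\begin{equation}
e^{-z}-1+z\ge\frac{z^2}{2+|z|}.
\label{eq:functional}
\end{equation}
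For $z\le0$ the left side is at least $z^2/2$. For $z\ge0$ the claim reads
$(2+z)e^{-z}+z-2\ge0$. This function vanishes at $0$, and its derivative is
$1-(1+z)e^{-z}\ge0$.

\subsection{The orthogonal decomposition}
\begin{proof}[Proof of Lemma \ref{lemma:growth}]
Put $w=\exp\big(-(\vts)^T\bvphi(\bx)\big)$ and $z=\Delta^T\bvphi(\bx)$, so
that $w\ge e^{-B}$ and $|z|\le2B$. Multiplying \eqref{eq:density} by $w$
cancels every term that involves $x_i$. Hence, under $u^{(i)}\propto fw$, the
variable $x_i$ is uniform and independent of $x_{-i}$. Write $z=z_0+z_1$,
where
\[
z_0=\bphiI(x_i)^T\bv,\qquad
z_1=\bphiI(x_i)^T\sum_{j\ne i}\Delta^{(ij)}\big(\bphi(x_j)-\bmu_j\big).
\]
Under $u^{(i)}$, both $\bphiI(x_i)$ and the sum over $j$ have mean zero. By
independence, the first fact gives $\E[wz]=0$ and the second gives
$\E[wz_0z_1]=0$. Therefore
\begin{equation}
\begin{aligned}
\cS^{(i)}(\vt)-\cS^{(i)}(\vts)
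&\stackrel{(a)}{=}\E\big[w(e^{-z}-1+z)\big]
\stackrel{(b)}{\ge}\frac{\E[wz^2]}{2(1+B)}\\
&\stackrel{(c)}{=}\frac{\E[wz_0^2]+\E[wz_1^2]}{2(1+B)}
\ge\frac{e^{-B}}{2(1+B)}\big(\E z_0^2+\E z_1^2\big),
\end{aligned}
\label{eq:split}
\end{equation}
where $(a)$ uses $\E[wz]=0$, $(b)$ uses \eqref{eq:functional}, and $(c)$ uses
$\E[wz_0z_1]=0$.

Choose $j\ne i$ to maximize $\|\Delta^{(ij)}\|_2$. Given $x_{-j}$, the
variable $z_1$ equals $\bphiI(x_i)^T\Delta^{(ij)}\bphi(x_j)$ plus a constant.
Also $z_0\,\phi_1(x_j)=\bphiI(x_i)^TM\bphi(x_j)$, where $M$ has first column
$\bv$ and all other columns zero. Two applications of \eqref{eq:variance}
give
\begin{align*}
\E z_1^2&\ge\E\,\Var(z_1\mid x_{-j})
\ge\frac{\kappa}{2\pi e}\|\Delta^{(ij)}\|_2^2,\\
\pmax^2\,\E z_0^2&\ge\E\,\Var\big(z_0\,\phi_1(x_j)\mid x_{-j}\big)
\ge\frac{\kappa}{2\pi e}\|\bv\|_2^2 .
\end{align*}
Thus $\E z_0^2+\E z_1^2\ge\kappa R^2/(2\pi e)$, and the right side of
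\eqref{eq:split} is at least $\rho R^2$.
\end{proof}

\section{Discussion on Theorems \ref{theorem:structure} and
\ref{theorem:parameter}}
\label{app:discussion}

\subsection{The boundary case}
\label{app:boundary}
When $\tmin=\tmax$, inequality \eqref{eq:variance} is available only for
differences of admissible matrices. Discard $\E z_0^2$ in \eqref{eq:split}.
The derivation of \eqref{eq:crude} then shows that any edge block
$\Delta^{(ij)}$ of a near-minimizer which is such a difference has norm below
$\tmin/2$. Its entries are multiples of $\tmin$, so it is zero. For a
solution of GRISE this applies to every edge block. Then $\bv=\Delta^{(i)}$,
the matrix with first column $\bv$ is itself such a difference, and the bound
on the node parameters holds as before.

For the computation, start the first pass at the origin, so that its output
has at most $T$ non-zero coordinates. The block of a true neighbor $j$ cannot
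vanish in this output, since $\Delta^{(ij)}=-\btheta^{*(ij)}$ would be a
non-zero difference of admissible matrices. In place of the second pass,
search over the admissible vectors that use at most $d$ of the non-zero edge
blocks. These include an exact minimizer in \eqref{eq:grise}. There are at
most $(T+1)^d3^{k+k^2d}$ of them, a number independent of $p$.

\subsection{The three-step procedure}
Nothing above depends on this subsection, which explains why we changed the
node estimator. The analysis of the Lasso step in \cite{SSW} bounds the
failure probability at one node, and then uses that bound for all $p$ nodes
at once. The following example shows that the missing union bound matters.

Take $k=1$, $\phi(x)=x$, $\cX_i=[-1,1]$, $\tmin=1/2$ and $\tmax=1$. Let the
graph consist of $p/3$ disjoint triangles, so that $d=2$, with all edge
parameters $1$ and all node parameters $0$. The triangles are independent,
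and the density of each lies between two positive absolute constants.
Condition \ref{condition} therefore holds with an absolute constant $\kappa$.

With the tuning of \cite{SSW}, the procedure picks one sample $\bx'$ at
random. Once the graph is known, it acts as follows at node $i$.
\begin{enumerate}
\item It divides the range of the two neighbors into square cells of side
$t=\Theta(\alpha^4)$, and regresses $x_i$ on the cell indicators. The
$\ell_1$ radius of this Lasso equals the number of cells, so the vector of
cell averages is feasible. The fitted value $\hat\mu$ is thus the average of
$x_i$ over the samples in the cell of $\bx'$.
\item Starting from $\lambda=0$, it repeats
$\lambda\leftarrow\lambda+\frac12(\hat\mu-\hat\nu(\lambda))$, clipped to
$[-4,4]$, for $\Theta(\log(1/\alpha))$ steps. Here $\hat\nu(\lambda)$
averages the endpoints of $\Omega(\alpha^{-4})$ independent Metropolis chains
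of length $\Theta(\log(1/\alpha))$, with uniform proposals and target density
proportional to $e^{\lambda x}$.
\item It returns $\hat\theta^{(i)}=\lambda-\sum_j\hat\theta^{(ij)}x'_j$, the
sum being over the two neighbors.
\end{enumerate}

\begin{proposition}
In this example, fix a sufficiently small $\alpha$ and let $n$ be the least
integer satisfying \eqref{eq:original}. For all sufficiently large $p$, the
three-step procedure has error at least $2$ at some node with probability at
least $1/2$.
\end{proposition}

\begin{proof}
Below, $a$ and $C_1,C_2,C_3$ are positive absolute constants. For large $p$
we have $n\le C_1\alpha^{-4}\log p$. By Theorem \ref{theorem:structure}, the
graph is recovered with probability at least $1-\alpha^4$.

Condition on the index of $\bx'$ and select one node in each triangle. Call a
selected node $i$ \emph{bad} if $x'_i\ge0.9$ and no other sample shares the
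cell of $\bx'$ determined by the two true neighbors of $i$. These $p/3$
events are independent. For small $\alpha$, each has probability at least
\[
a(1-C_2t^2)^n\ge a\,p^{-C_3\alpha^4}\ge a\,p^{-1/2}.
\]
So a bad node exists with probability tending to $1$, and there
$\hat\mu\ge0.9$.

Consider the first bad node. Every Metropolis proposal is accepted with
probability at least $e^{-8}$. The chains therefore converge geometrically,
uniformly in $\lambda\in[-4,4]$, to laws with mean at most
$\coth4-\frac14<0.76$. For small $\alpha$, Hoeffding's inequality and a union
bound over the steps show that, with probability at least $0.9$, every
$\hat\nu(\lambda)$ used is at most $0.8$. Each step then raises $\lambda$ by
at least $0.05$ until it is clipped at $4$, where it stays. Since
$|\hat\theta^{(ij)}|\le1$, the output is at least $2$, whereas
$\theta^{*(i)}=0$. All of this occurs with probability at least
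$0.9-\alpha^4-o(1)\ge1/2$.
\end{proof}

\end{document}
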